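# Model Complexity Under Nonstationary Matérn Covariance Functions and the Kakeya Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Paciorek and Schervish (2006) build a nonstationary Matérn covariance from an arbitrary field of local kernel matrices, and they measure the complexity of the resulting smoother by its degrees of freedom. We ask whether such a model can be much simpler than the stationary pieces from which it is built. For dense observation networks in at most three dimensions, we show that the log-determinant in the likelihood is at least a constant multiple of its local Whittle approximation. No continuity is assumed, and the size and anisotropy of the kernels are unrestricted. The same holds for the degrees of freedom, up to a logarithm of the spread of the local signal-to-noise ratio; this factor cannot be removed altogether. As the largest local signal-to-noise ratio tends to zero, the constant in both bounds tends to one at a polynomial rate. The first two bounds extend, in expectation, to finitely many independently placed stations, with a constant that depends on the nugget.

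The question turns out to be geometric. The three-dimensional case rests on the Kakeya theorem of Wang and Zahl, and the weak-signal bound holds in every dimension if and only if the discretized Kakeya set conjecture does. Either of the other two bounds, if valid in every dimension, would imply the Minkowski dimension form of that conjecture.

**Keywords:** degrees of freedom; Gaussian process; Kakeya set; kernel convolution; Whittle approximation

## 1 Introduction

A basic summary of a spatial smoother is how much freedom it has. Consider the kriging model

$$Y_i\sim \mathrm N(f(x_i),\eta^2),\quad i=1,\dots,n,\qquad f(\cdot)\sim \mathrm{GP}(0,\sigma^2R(\cdot,\cdot)),$$

where $R$ is a correlation function on $\mathbb R^p$. Let $\mathcal C$ be the matrix with entries $(\sigma^2/\eta^2)R(x_i,x_j)$. Two standard measures of complexity are

$$\mathrm{df}=\operatorname{tr}\,\mathcal C(I+\mathcal C)^{-1},\qquad \mathrm{ld}=\log\det(I+\mathcal C).\tag{1}$$

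The first is the trace of the smoothing matrix, and $\eta^2\,\mathrm{df}$ is the total posterior variance of $f$ at the stations. The second is the term of the likelihood that penalizes complexity. It is also twice the mutual information between $f$ and the data.

Paciorek and Schervish (2006), extending Higdon, Swall, and Kern (1999), showed that any collection of local anisotropic Matérn models can be knitted into one valid covariance. They suggested a prior on df as a way to control the resulting model. For Colorado precipitation, their Bayesian nonstationary fit used 140 degrees of freedom, against 194 for the stationary fit. One would like to attribute such a saving to the local ranges being long where the surface is smooth. But could the knitting itself produce a large saving?

There is reason to think that it might. The process is white noise averaged against an elliptical kernel at each location, and thin ellipses can be turned so that they overlap heavily, as in Besicovitch's construction. Noise from a small part of the domain then drives the whole surface.

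Existing comparisons of (1) with local spectra are, as far as we know, asymptotic or confined to regular models. They begin with Szegő's theorem and the likelihood approximation of Whittle (1954). Kac, Murdock, and Szegő (1953) allow continuously varying spectra, and Widom (1963) treats weighted stationary kernels. Dahlhaus (1996, 2000) develops the theory for locally stationary time series, and Matsuda (2013) gives a local Whittle likelihood for spatial data. Janz, Akhavan, and Tsybakov (2026) bound the maxima of both quantities over designs, obtaining lower bounds by comparison with stationary kernels. None of these gives a bound that is uniform over kernel matrix fields.

In this work we prove such a bound in dimensions up to three (Section 2) and give examples that mark its limits (Section 3). We then show that the problem in general dimension is a form of the Kakeya problem (Section 4), and we close with what remains open (Section 5). Proofs are in the appendices.

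## 2 A lower bound on complexity

We write $|\cdot|$ for determinant, Euclidean norm or Lebesgue measure, according to the argument. The positive constants $c$ and $C$ may change from line to line, and $\asymp$ means equality up to such constants.

### 2.1 Review of the nonstationary covariance

Let $\Sigma(\cdot)$ be a Borel field of positive definite $p\times p$ matrices. Put $v(x)=|\Sigma(x)|^{1/2}$ and $\bar\Sigma=(\Sigma(x)+\Sigma(y))/2$. The correlation of Paciorek and Schervish is

$$R^{NS}(x,y)=A(x,y)\,R^S\big(\sqrt{Q(x,y)}\big),$$

$$A=\left(\frac{v(x)v(y)}{|\bar\Sigma|}\right)^{1/2},\qquad Q=(x-y)^T\bar\Sigma^{-1}(x-y).$$

We take $R^S$ to be the Matérn correlation with smoothness $\nu>0$, which is the scale mixture

$$R^S(\tau)=\int_0^\infty e^{-s\tau^2}dH(s),\qquad dH(s)=\frac{\nu^\nu}{\Gamma(\nu)}s^{-\nu-1}e^{-\nu/s}\,ds.$$

Let $K_x$ be the square root of the $\mathrm N(x,\Sigma(x)/8)$ density. Gaussian integration gives

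$$\int K_x^2=1,\qquad \int K_x=\pi^{p/4}v(x)^{1/2},\qquad \langle K_x,K_y\rangle=Ae^{-Q}\le A\le1.\tag{2}$$

### 2.2 From local spectra to complexity

For a finite measure $m$ on $\mathbb R^p$, let $\mathcal C$ be the integral operator on $L^2(m)$ with kernel $R^{NS}$, and define df and ld by (1). The choice $m=(\sigma^2/\eta^2)\sum_i\delta_{x_i}$ recovers the matrix of Section 1. A *dense network* is the case $dm=w(x)\,dx$, where $w\ge0$ is the precision of the observations per unit volume, relative to $\sigma^2$. We assume that $W=\int w$ is finite.

The local signal-to-noise ratio is $t(x)=w(x)v(x)$. Let $t_-$ and $t_+$ be its infimum and supremum on $\{w>0\}$. Let

$$g(\xi)=\int R^S(|z|)e^{-i\xi^Tz}dz\ \propto\ \big(1+|\xi|^2/(4\nu)\big)^{-\nu-p/2}.$$

Charging each location the complexity per unit volume of its own stationary model gives the local Whittle approximations

$$\mathrm{df}_{\rm loc}=\iint\frac{t(x)g(\xi)}{1+t(x)g(\xi)}\,\frac{d\xi\,dx}{(2\pi)^pv(x)},\qquad \mathrm{ld}_{\rm loc}=\iint\log\big(1+t(x)g(\xi)\big)\frac{d\xi\,dx}{(2\pi)^pv(x)}.$$

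The function $g$ is bounded, integrates to $(2\pi)^p$, and decays like $|\xi|^{-p/\alpha}$, where $\alpha=p/(2\nu+p)$. Hence

$$(1-Ct_+)W\le \mathrm{df}_{\rm loc}\le \mathrm{ld}_{\rm loc}\le W,\qquad \mathrm{df}_{\rm loc}\asymp \mathrm{ld}_{\rm loc}\asymp\int\frac{\min(t,t^\alpha)}{v}\,dx.\tag{3}$$

### 2.3 The bound

**Theorem 1**—*Let $p\le3$ and $\nu>0$. There are $c,C,\gamma>0$, depending only on $p$ and $\nu$, such that for every Borel field $\Sigma(\cdot)$ and every dense network,*

*(a)* $\ \mathrm{ld}\ge c\,\mathrm{ld}_{\rm loc}$;

*(b)* $\ \mathrm{df}\ge c\,\mathrm{df}_{\rm loc}/J$, *where* $J=1+\log\dfrac{1+t_+}{1+t_-}$;

*(c)* $\ \mathrm{ld}\ge\mathrm{df}\ge(1-Ct_+^{\gamma})\,\mathrm{ld}_{\rm loc}$.

The field may be discontinuous everywhere, and its ranges and anisotropy ratios may be unbounded. Suppose, for example, that the network is uniform on a set $D$ and that the kernels have a common volume, as in Higdon et al. (1999). Then $J=1$, and (b) reads

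$$\mathrm{df}\ge c\,|D|\,v^{-1}\min(t,t^\alpha).$$

No stretching or turning of the kernels can therefore bring the degrees of freedom below a fixed fraction of the stationary Whittle value.

**Corollary 1**—*Let $p\le 3$, let $\Sigma(\cdot)$ be nonrandom, and draw $x_1,\dots,x_n$ independently from a density $\varpi$. Put $w=n\varpi\sigma^2/\eta^2$. Then (a) and (b) hold for the expectations of the matrix quantities (1), with $c$ replaced by $c\min(1,\eta^2/\sigma^2)$.*

The proof discards the small part of each kernel that lies where too many kernels of comparable shape pile up. What remains is nearly orthogonal in the Hilbert–Schmidt sense. Kakeya estimates control the discarded part, at the price of a small power of the disparity between the shapes involved. The prefactor $A$ decays like a fixed power of that same disparity, so the losses can be summed.

## 3 Illustrations

### 3.1 The spectrum can be far from its local approximation

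Theorem 1 does not come from a bound on the largest eigenvalue. Take $p=2$ and $w=1/\delta$ on $\{1/2\le|x|\le1\}$. Give $\Sigma(x)$ eigenvalue $1$ in the radial direction and $\delta^2$ across it, so that $t=1$ on the annulus.

The standard test function for this configuration is $\psi(u)=|u|^{-1}$ on $\{\delta\le|u|\le1\}$. It has $\|\psi\|_2^2=2\pi\log(1/\delta)$ and $\langle K_x,\psi\rangle\ge c\,\delta^{1/2}\log(1/\delta)$. The same lower bound holds for the kernels of $\Sigma/s$ with $1\le s\le2$. Hence $\|\mathcal C\|\ge c\log(1/\delta)$, whereas a stationary model with $t\le1$ has $\|\mathcal C\|\le g(0)$.

Nor can (a) or (b) be reversed. Fix $w$ constant on a cube and take $\Sigma=\rho^2I$ with $\rho\to\infty$. Then $\mathrm{df}\to W/(1+W)$, while $\mathrm{ld}_{\rm loc}\to0$ by (3).

### 3.2 Some loss in (b) is necessary

Take $p=1$, $\nu=1/2$ and $\Sigma\equiv1$. Use the Hardy weight $w(x)=\epsilon/x^2$ on $[\sqrt\epsilon\,e^{-1/\epsilon},\sqrt\epsilon]$, with $\epsilon$ small. Then $J\asymp1/\epsilon$ and $\mathrm{df}_{\rm loc}\asymp\int\sqrt w=\epsilon^{-1/2}$.

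Conditioning on $f(0)$ splits $\mathcal C$ into a rank-one operator and a positive operator whose trace is at most $C\int xw(x)\,dx=C$. Thus $\mathrm{df}\le1+C$, and $\mathrm{df}/\mathrm{df}_{\rm loc}\le CJ^{-1/2}$.

## 4 Higher dimensions and the Kakeya problem

### 4.1 Review of Kakeya estimates

A Kakeya set is a compact subset of $\mathbb R^p$ containing a unit segment in every direction. The Kakeya set conjecture says that it has dimension $p$. A $\delta$-tube is the $\delta$-neighborhood of a unit segment. We use the following standard discretized form of the conjecture, for $p\ge2$.

> **Kak($p$).** For every $\epsilon>0$ there are $\beta,\delta_0>0$ with the following property. Let $\delta<\delta_0$, and let $\mathbb T$ be a family of $\delta$-tubes in the unit ball with $\delta$-separated directions. If a Borel set $S$ satisfies $|S\cap T|\ge\delta^\beta|T|$ for all $T\in\mathbb T$, then $|S|\ge\delta^{\epsilon+p-1}\,\#\mathbb T$.

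The statement is unaffected if the lengths, widths, separations or the ball are changed by fixed factors. One subdivides, discards all but a fixed fraction of the tubes, and decreases $\beta$ and $\delta_0$.

Suppose that the tubes are as above and that $|S\cap T|\ge\lambda|T|$ for all $T$. For $p=2$, Córdoba (1977) gives

$$|S|\ge c\lambda^2\sum|T|\big/\log(1/\delta).$$

For $p=3$, Wang and Zahl (2025, Theorem 1.2) prove that for each $\epsilon>0$ there is a $K$ such that, for all small $\delta$,

$$|S|\ge\delta^\epsilon\lambda^K\sum|T|;$$

see also Guth, Wang, and Zahl (2026). So Kak(2) and Kak(3) hold. A recent preprint (OpenAI 2026) asserts the Hausdorff dimension statement in $\mathbb R^4$. We need the discretized statement, and we make no unconditional claim for general fields when $p\ge4$.

### 4.2 Sufficiency and necessity

**Theorem 2**—*The conclusions of Theorem 1 and Corollary 1 hold in dimension $p$ under any one of the following hypotheses:*

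*(i) Kak($p$) is true;*

*(ii) every $\Sigma(x)$ is diagonal, as in Gibbs (1997);*

*(iii) every $\Sigma(x)$ has condition number at most $\kappa$, in which case the constants may also depend on $\kappa$.*

Theorem 1 and Corollary 1 follow from (ii) for $p=1$ and from (i) for $p=2,3$. Parts (ii) and (iii) show that the difficulty lies in rotating very elongated kernels. The next result shows that it cannot be avoided.

**Theorem 3**—*Fix $\nu>0$, and allow the constants in Theorem 1 to depend on the dimension.*

*(i) Bound (c) holds in every dimension if and only if Kak($p$) holds for every $p\ge2$.*

*(ii) Let $d,k\ge1$. If (a) or (b) holds in dimension $p=kd+1$, then every Kakeya set in $\mathbb R^{d+1}$ has lower Minkowski dimension at least $d+1-2/k$.*

*The implications toward Kakeya use the bounds only for fields of constant determinant and networks that are uniform on a set.*

In particular, (a) or (b) in every dimension would give every Kakeya set full Minkowski dimension.

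## 5 Discussion

In the dimensions used in spatial statistics, the complexity penalty of a knitted Matérn model is at least a fixed fraction of the total penalty of its pieces. The same is true of the degrees of freedom, and hence of the integrated posterior variance, when $J$ is bounded. An optimizer that is free to choose the kernel matrices therefore cannot make the penalty negligible relative to its local value by arranging the ellipses cleverly. For dense networks this needs no smoothness prior on the kernels.

Our constants are not explicit, so the results concern orders of magnitude and do not explain a particular comparison such as 140 against 194. Corollary 1 does not cover fields chosen after the stations are known. Section 3.2 leaves the best power of $J$ in (b), for $p=1$ and $\nu=1/2$, between $1/2$ and $1$. The proof of (a) and (b) uses the power-law tail of $H$, and it does not treat the squared exponential covariance at high signal-to-noise ratio.

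Several tools are borrowed. The projective map that exchanges tubes in separated directions with tubes through prescribed points is used by Tao (1999) to relate the Kakeya and Nikodym maximal functions. Taking products to amplify a dimension deficit is a standard device. Lemma 2 is a quantitative instance of the condition of Følner (1955) for a solvable group.

## 6 Appendix 1: Kernel mass in small sets

In Appendices 1–3 we assume one of the hypotheses of Theorem 2. Each is preserved when $\Sigma$ is multiplied by a constant. We write points of $\mathbb R^p$ as $(y,q)\in\mathbb R^{p-1}\times\mathbb R$. The involution $\mathcal P(y,q)=(y/q,1/q)$ satisfies

$$\mathcal P(z+qa,\,q)=(a+rz,\,r),\qquad r=1/q.\tag{4}$$

**Lemma 1**—*For every $\epsilon>0$ there are $\beta,C>0$ with the following property. Suppose that $\Lambda\ge2$ and that $\Lambda^{-2}\Sigma_0\preceq\Sigma(x)\preceq\Lambda^2\Sigma_0$ on a Borel set $X$, for some positive definite $\Sigma_0$. Then for every Borel set $S$,*

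$$\Big|\Big\{x\in X:\int_SK_x^2\ge\Lambda^{-\beta}\Big\}\Big|\le C\Lambda^\epsilon|S|.$$

*Proof.* Under hypothesis (ii) or (iii), fix each diagonal entry of $\Sigma(x)$, or its trace, to within a factor of two. This splits $X$ into $O((\log\Lambda)^p)$ pieces. On each piece, $K_x^2(u)\le C\varphi(u-x)$ for a single probability density $\varphi$. So $\int_X\int_SK_x^2\le C(\log\Lambda)^p|S|$, and Markov's inequality gives the claim with $\beta=\epsilon/2$.

Now assume Kak($p$). By a linear change of variables, take $\Sigma_0=I$. The preceding argument handles bounded $\Lambda$, so let $\Lambda$ be large. Let $\beta$ be the minimum of $1/2$, $\epsilon/4$, and the exponent that Kak($p$) provides for $\epsilon/8$. Put $\lambda=\Lambda^{-\beta}$.

*Smoothing.* Let $\phi$ be the convolution of $1_S$ with the $\mathrm N(0,\Lambda^{-2}I/16)$ density. It is $C\Lambda$-Lipschitz, lies in $[0,1]$, and integrates to $|S|$. Put $S_1=\{\phi\ge\lambda/2\}$ and $S_2=\{\phi\ge\lambda/4\}$. Then $|S_2|\le4|S|/\lambda$, and $S_2$ contains the $c\lambda/\Lambda$-neighborhood of the closed set $S_1$.

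*Finding a segment.* Suppose $x\in X$ and $\int_SK_x^2\ge\lambda$. Let $\zeta\sim\mathrm N(0,\Sigma(x)/8-\Lambda^{-2}I/16)$. Then $\mathrm E\,\phi(x+\zeta)\ge\lambda$, so $\Pr(x+\zeta\in S_1)\ge\lambda/2$. The events $|\zeta|>\Lambda^2$ and $|\zeta_p|<\Lambda^{-2}$ each have probability $O(1/\Lambda)$. Hence, with probability at least $\lambda/4$,

$$x+\zeta\in S_1,\qquad|\zeta|\le\Lambda^2,\qquad|\zeta_p|\ge\Lambda^{-2}.$$

Write $\zeta=\chi e$, where $\chi$ has the chi distribution with $p$ degrees of freedom and is independent of $e$. The density of $\log\chi$ is bounded. So for some $e$, the values of $\chi$ satisfying the three conditions have measure at least $c\lambda$ with respect to $d\chi/\chi$.

These values lie in $O(\log\Lambda)$ intervals $\{\chi:\chi e_p/\ell\in[1,2]\}$, where $\ell=\pm2^i$ and $\Lambda^{-2}/2\le|\ell|\le\Lambda^2$. Since $c\lambda/\log\Lambda\ge\lambda^2$, there are such an $\ell$ and a vector $a$ with $|a|\le\Lambda^2$ for which

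$$\big|\{q\in[1,2]:x+q(a,\ell)\in S_1\}\big|\ge\lambda^2.\tag{5}$$

Let $X_\ell$ be the closed set of all $x$ satisfying (5) for some $|a|\le\Lambda^2$. It suffices to prove that $|X_\ell|\le C\Lambda^{\epsilon/2}|S_2|$. Summing over $\ell$ then gives the bound $C\Lambda^{\epsilon/2+\beta}(\log\Lambda)|S|\le C\Lambda^\epsilon|S|$.

*Applying Kak($p$).* The map $(y,q)\mapsto(y/\Lambda^2,q/\ell)$ preserves ratios of volumes. After applying it, we have $\ell=1$ and $|a|\le1$. Moreover $S_2$ contains the $c\Lambda^{1/2}\delta$-neighborhood of $S_1$, where $\delta=\Lambda^{-4}$.

Fix $(z_0,h)\in\mathbb Z^{p-1}\times\mathbb R$ and translate it to the origin. Put

$$Z=\{z\in[0,1]^{p-1}:(z,0)\in X_\ell\},\qquad \mathcal B=[-3,4]^{p-1}\times[1/2,3].$$

The segments in (5) for $z\in Z$ lie at distance at least $1/2$ from the boundary of $\mathcal B$, and $\mathcal P$ is bi-Lipschitz on $\mathcal B$. By (4), the segment for $z$ is mapped to a segment with direction $(z,1)$. A fraction at least $c\lambda^2=c\delta^{\beta/2}$ of the $\delta$-neighborhood of that image lies in $\mathcal P(S_2\cap\mathcal B)$.

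A maximal $\delta$-separated subset of $Z$ has at least $c|Z|\delta^{1-p}$ points. Applying Kak($p$) to the corresponding tubes gives

$$|Z|\le C\delta^{-\epsilon/8}|S_2\cap\mathcal B|=C\Lambda^{\epsilon/2}|S_2\cap\mathcal B|.$$

Sum over $z_0$ and integrate over $h$. Q.E.D.

## 7 Appendix 2: Trimming the kernels

Lemma 1 applies to kernels of comparable shape, so we must localize in the space of shapes. Balls in that space grow exponentially, and covering by balls would cost a power of $\Lambda$. Cholesky factors avoid this loss.

Let $G$ be the group of lower triangular matrices with positive diagonal, with left Haar measure $\mu$. Put $G_M=\{L\in G:\|L\|\le M,\ \|L^{-1}\|\le M\}$.

**Lemma 2**—*There are $c_p,C_p\ge1$ such that for each $M\ge2$ there are Borel sets $U\subset U'\subset G_{M^{c_p}}$ with $G_MU\subset U'$ and $0<\mu(U')\le C_p\,\mu(U)<\infty$.*

*Proof.* Write elements of $G$ as $\Delta\Theta$, where $\Delta$ is diagonal and $\Theta$ has unit diagonal. In these coordinates $d\mu=\prod_i d\Delta_i/\Delta_i\prod_{i>k}d\Theta_{ik}$. Set

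$$U=\{M^{-1}\le\Delta_i\le M,\ |\Theta_{ik}|\le M^{4(i-k)}\},$$

$$U'=\{M^{-2}\le\Delta_i\le M^2,\ |\Theta_{ik}|\le pM^{4(i-k)}\}.$$

The ratio of their measures is $2^pp^{p(p-1)/2}$. Elements of $U'$ and their inverses have norms bounded by a fixed power of $M$.

Let $\Delta'\Theta'\in G_M$ and $\Delta\Theta\in U$. Then $M^{-1}\le\Delta_i'\le M$ and $|\Theta'_{ik}|\le M^2$. The product equals $(\Delta'\Delta)(\Theta''\Theta)$, where $\Theta''=\Delta^{-1}\Theta'\Delta$ has off-diagonal entries at most $M^4$ in absolute value. Hence

$$|(\Theta''\Theta)_{ik}|\le\sum_{l=k}^iM^{4(i-l)}M^{4(l-k)}\le pM^{4(i-k)},$$

and the product lies in $U'$. Q.E.D.

**Proposition 1**—*There are $C,\gamma>0$ such that the following holds whenever $wv\le\bar t\le1$. The kernels split measurably as $K_x=K'_x+K''_x$, with $0\le K_x'\le K_x$ and*

$$\iint\langle K'_x,K'_y\rangle^2w(x)w(y)\,dx\,dy\le C\bar t^{\,\gamma}W,\qquad\int\|K''_x\|_2^2\,w(x)\,dx\le C\bar t^{\,\gamma}W.$$

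*Proof.* For $j\ge1$, put $\theta_j=(2^j\bar t)^{1/2}$ and

$$F_j(x,u)=\int 1\{A(x,y)>2^{-j},\ v(y)\le v(x)\}\,K_y(u)\,w(y)\,dy,$$

$$\Omega_j(x)=\{u:F_j(x,u)>\theta_jv(x)^{-1/2}\}.$$

Let $K_x''$ be the restriction of $K_x$ to $\bigcup_j\Omega_j(x)$, and let $K'_x=K_x-K_x''$.

*The first bound.* By (2), $\langle K'_x,K'_y\rangle^2\le A(x,y)\langle K'_x,K_y\rangle$. By symmetry we may restrict to $v(y)\le v(x)$ at the cost of a factor of two. Sorting pairs according to $2^{-j}<A\le2^{1-j}$ then bounds the double integral by

$$2\sum_j2^{1-j}\iint K'_x(u)F_j(x,u)\,du\,w(x)\,dx\le4\pi^{p/4}W\sum_j2^{-j}\theta_j=C\bar t^{\,1/2}W.$$

*The second bound.* Fix $j$ and put $N=2^j/\bar t\ge2$, so that $\theta_j=\bar tN^{1/2}$. It suffices to find $\gamma\in(0,1/2]$ such that

$$\int w(x)\int_{\Omega_j(x)}K_x^2\,du\,dx\le CN^{-\gamma}W,\tag{6}$$

since (6) can be summed over $j$.

Write $\Sigma(x)=L_xL_x^T$ with $L_x\in G$. If $\sigma_1,\dots,\sigma_p$ are the singular values of $L_y^{-1}L_x$, then

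$$A(x,y)=\prod_i\left(\frac{2\sigma_i}{1+\sigma_i^2}\right)^{1/2}.$$

Every factor is at most one. So $A(x,y)>2^{-j}\ge1/N$ forces $L_y^{-1}L_x\in G_{N^3}$.

Take $U$ and $U'$ from Lemma 2 with $M=N^3$, and put $\Lambda=N^{3c_p}$. For $L\in G$, define

$$X_L=\{x:L_x^{-1}L\in U\},\qquad X'_L=\{y:L_y^{-1}L\in U'\},\qquad W'_L=\int_{X'_L}w.$$

These sets have three properties.

1. If $x\in X_L$ and $A(x,y)>2^{-j}$, then $y\in X'_L$, because $L_y^{-1}L=(L_y^{-1}L_x)(L_x^{-1}L)$.
2. On $X_L$ we have $\Lambda^{-2}LL^T\preceq\Sigma(x)\preceq\Lambda^2LL^T$.
3. By left invariance, $\mu\{L:x\in X_L\}=\mu(U)$ and $\mu\{L:x\in X'_L\}=\mu(U')$ for every $x$.

By property 2, $X_L$ splits into $O(\log N)$ sets $X_{L,V}$ on which $V/2<v\le V$. For one such set, put

$$F(u)=\int_{X'_L}1\{v(y)\le V\}K_y(u)w(y)\,dy,\qquad S=\{F>\theta_jV^{-1/2}\}.$$

Property 1 gives $\Omega_j(x)\subset S$ for all $x\in X_{L,V}$. By (2), $\int F\le\pi^{p/4}V^{1/2}W'_L$. Therefore

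$$|S|\le \frac{CV\,W'_L}{\bar tN^{1/2}}.$$

Apply Lemma 1 with $\epsilon=1/(12c_p)$, so that $\Lambda^\epsilon=N^{1/4}$. Since $w\le2\bar t/V$ on $X_{L,V}$,

$$\int_{X_{L,V}}w\int_SK_x^2\le\Lambda^{-\beta}\int_{X_{L,V}}w+\frac{2\bar t}{V}\,CN^{1/4}|S|\le\Lambda^{-\beta}\int_{X_{L,V}}w+CN^{-1/4}W'_L.$$

Sum over $V$ and use $X_L\subset X_L'$. With $\gamma=\min(3c_p\beta,1/5)$, this gives

$$\int_{X_L}w\int_{\Omega_j(x)}K_x^2\le CN^{-\gamma}W'_L.$$

Integrate with respect to $d\mu(L)$. Property 3 and the bound $\mu(U')\le C_p\mu(U)$ yield (6). Q.E.D.

## 8 Appendix 3: Proof of Theorem 2

For positive trace-class operators, $\mathrm{df}\le\mathrm{ld}\le\operatorname{tr}$, and both df and ld are increasing. The formula

$$\mathrm{df}(\mathcal C)=\min_{\mathcal S}\big\{\operatorname{tr}(I-\mathcal S)\mathcal C(I-\mathcal S)^*+\operatorname{tr}\mathcal S\mathcal S^*\big\}$$

shows that df is concave. Both quantities also increase with the measure $m$. Indeed, for a kernel of the form $\langle k_x,k_y\rangle$, the nonzero eigenvalues are those of $\int k_x\otimes k_x\,dm$.

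**The squared exponential.** First replace $R^S(\tau)$ by $e^{-\tau^2}$. Then $\mathcal C=\Phi\Phi^*$, where $(\Phi\psi)(x)=\langle K_x,\psi\rangle$. A splitting $K_x=K_x'+K_x''$ gives $\Phi=\Phi'+\Phi''$.

Let $\sigma_i$ and $\sigma_i'$ be the ordered singular values of $\Phi$ and $\Phi'$. Mirsky's (1960) inequality states that $\sum(\sigma_i-\sigma_i')^2\le\|\Phi''\|_{\rm HS}^2$. According as $\sigma_i'\ge\sigma_i/2$ or not, we have $\sigma_i^4\le16\sigma_i'^4$ or $\sigma_i^2\le4(\sigma_i-\sigma_i')^2$. So, for any finite $m$,

$$m(\mathbb R^p)-\mathrm{df}=\sum_i\frac{\sigma_i^4}{1+\sigma_i^2}\le16\iint\langle K'_x,K'_y\rangle^2\,dm\,dm+4\int\|K''_x\|_2^2\,dm.\tag{7}$$

For a dense network with $wv\le\bar t$, Proposition 1 now gives

$$\mathrm{df}\ge(1-C_0\bar t^{\,\gamma})W.\tag{8}$$

We take $C_0\ge1$, so that (8) is trivial when $\bar t>1$.

**Proof of (c).** The Matérn operator is $\mathcal C=\int\mathcal C_s\,dH(s)$. Here $\mathcal C_s$ is the squared exponential operator for the field $\Sigma/s$, whose kernel volume is $vs^{-p/2}$. Concavity and (8) give

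$$\mathrm{df}\ge W\Big(1-C_0t_+^\gamma\int s^{-p\gamma/2}dH(s)\Big).$$

The integral is finite and $\mathrm{ld}_{\rm loc}\le W$, so (c) follows.

**Proof of (b).** Choose $t_*>0$ with $C_0t_*^\gamma\le1/4$. For $j\ge1$, define $s_j$ by $H[s_j,\infty)=5^{-j}$, and put $t_j=t_*5^js_j^{p/2}$. Then $s_j\asymp5^{j/\nu}$, so

$$t_j\asymp5^{j(1+p/(2\nu))},\qquad5^{-j}t_j\asymp t_j^\alpha.$$

Let $X_1=\{t<t_2\}$, and let $X_j=\{t_j\le t<t_{j+1}\}$ for $j\ge2$. On $X_j$, put $\tilde w=\min(w,t_j/v)$, and set $W_j=5^{-j}\int_{X_j}\tilde w$. On $X_j$ we have $5^{-j}\tilde wv\asymp\min(t,t^\alpha)$. So by (3),

$$\sum_jW_j\asymp\mathrm{df}_{\rm loc}\asymp\mathrm{ld}_{\rm loc}.\tag{9}$$

By monotonicity we may replace $w$ by $\tilde w$ in $\mathcal C$. Let $\mathcal C^j=\int_{s\ge s_j}\mathcal C_s\,dH(s)\preceq\mathcal C$. Subscripts $[j]$, $[\le j]$ and $[<j]$ will denote restriction to $X_j$, $\bigcup_{i\le j}X_i$ and $\bigcup_{i<j}X_i$.

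The operator $\mathcal C^j$ is an average of the operators $5^{-j}\mathcal C_s$ with $s\ge s_j$. For these $s$ we have $5^{-j}\tilde wvs^{-p/2}\le t_*$ on $X_j$. Applying (8) to the network $5^{-j}\tilde w1_{X_j}$ and using concavity gives

$$\mathrm{df}\big(\mathcal C^j_{[j]}\big)\ge W_j/2.\tag{10}$$

Thus $\mathrm{df}\ge\max_jW_j/2$. At most $CJ$ of the $W_j$ are nonzero, so (9) gives (b).

**Proof of (a).** The difference $\mathrm{ld}(\mathcal C_{[\le j]})-\mathrm{ld}(\mathcal C_{[<j]})$ is the log-determinant of the Schur complement of $I+\mathcal C_{[<j]}$ in $I+\mathcal C_{[\le j]}$. Schur complements are monotone, so the difference can only decrease when $\mathcal C$ is replaced by $\mathcal C^j$. Therefore

$$\mathrm{ld}(\mathcal C_{[\le j]})-\mathrm{ld}(\mathcal C_{[<j]})\ge\mathrm{df}\big(\mathcal C^j_{[j]}\big)-\operatorname{tr}\mathcal C^j_{[<j]}\ge\frac{W_j}2-\sum_{i<j}5^{i-j}W_i.$$

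Sum over $j\le j_0$, use $\sum_{l\ge1}5^{-l}=1/4$, and let $j_0\to\infty$. The result is $\mathrm{ld}\ge\frac14\sum_jW_j$, and (9) gives (a).

**Random stations.** Consider $m=\sum_ib(x_i)\delta_{x_i}$ with $0\le b\le1/64$, whose mean has density $w_b=nb\varpi$. Split the kernels using $w_b$ and take expectations in (7). The diagonal terms $x=y$ contribute at most $\frac14\int w_b$, and Proposition 1 controls the rest. So, for the squared exponential,

$$\mathrm E\,\mathrm{df}\ge\tfrac12\int w_b\qquad\text{whenever } w_bv\le t_*.$$

Now put $\theta=\min(1,\eta^2/\sigma^2)/64$. Lower the weight of a station at $x$ from $\sigma^2/\eta^2$ to $\theta(\sigma^2/\eta^2)\tilde w(x)/w(x)$. Then (10), and the trace identity used in the proof of (a), hold in expectation with $\theta W_j$ in place of $W_j$. The remaining steps hold for each realization of the stations. This proves the conclusion of Corollary 1. Q.E.D.

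## 9 Appendix 4: Proof of Theorem 3

One direction of (i) is contained in Theorem 2. For the others, we turn a small set that meets many lines into a model of low complexity.

Let $\mathcal N_\delta(E)$ be the number of cubes of the $\delta$-grid that meet $E$. Fix $\rho\ge1$, $M\ge2$ and $\theta\in(0,1)$. Let $s\sim H$ and $\zeta\mid s\sim\mathrm N(0,I/(8s))$ in $\mathbb R^p$. Define a measure on $\mathbb R$ by

$$\omega(I)=\Pr\big(1/(\rho\zeta_p)\in I,\ |\zeta|\le M,\ 1/M\le s\le M\big).$$

It has mass at most one and a bounded density.

**Lemma 3**—*Let $Z\subset\mathbb R^{p-1}$, $E\subset\mathbb R^p$ and $a:Z\to\mathbb R^{p-1}$ be Borel and bounded, with $|Z|>0$. Put $I_z=\{r:(a(z)+rz,r)\in E\}$. For $0<\delta<1/2$ and $0<\bar t\le1$, there are a field of constant determinant and a network, uniform on a set on which $t=\bar t$, such that*

$$\frac{\mathrm{ld}}W\le1-\frac{1-\theta}{|Z|}\int_Z\omega(I_z)\,dz+C\,\frac{\mathcal N_\delta(E)\,\delta^{p-2}\log(1/\delta)}{\bar t\,|Z|}.$$

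*Here $C$ depends only on $p,\nu,\rho,M,\theta$ and the bounds on $Z$, $E$ and $a$.*

*Proof.* For $x=(z,h)\in Z\times[0,\delta]$, put

$$\Sigma(x)=LL^T,\qquad L=\rho\begin{pmatrix}\delta I&a(z)\\0&1\end{pmatrix},\qquad w=\frac{\bar t}{\rho^p\delta^{p-1}}.$$

Elsewhere let $w=0$, and let $\Sigma$ be any fixed matrix with the same determinant. Then $W=\bar t\rho^{-p}|Z|\delta^{2-p}$.

Let $\mathbf K_x(\cdot,s)$ be the kernel at $x$ for the field $\Sigma/s$. Then $R^{NS}(x,y)=\langle\mathbf K_x,\mathbf K_y\rangle$ in $L^2(du\,dH(s))$, and $\mathbf K_x^2$ is the density of $(x+L\zeta,s)$. Moreover $\|L^{-1}\|\le C/\delta$ and

$$\log\mathbf K_x(u,s)=\text{const}+\tfrac p4\log s-2s|L^{-1}(u-x)|^2.$$

Partition $\mathbb R^p\times[1/M,M]$ into cells, each the product of a cube of side $c_1\delta$ and an interval of length about $c_1$. Take $c_1$ small, independently of $\delta$. Then $\min\mathbf K_x^2\ge(1-\theta)\max\mathbf K_x^2$ on every cell containing a point with $|L^{-1}(u-x)|\le M$.

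Suppose $|\zeta|\le M$ and $1/q\in I_z$, where $q=\rho\zeta_p$. Then $x+L\zeta$ is within $C\delta$ of $(z+qa(z),q)$. By (4), that point lies in

$$E'=\mathcal P\big(E\cap\{|r|\ge1/(\rho M)\}\big).$$

The map $\mathcal P$ is Lipschitz on the bounded region involved. So at most $C\mathcal N_\delta(E)$ cells have their cube within $C\delta$ of $E'$. Let $\Pi$ be the orthogonal projection onto the span of their indicators. The two preceding observations give $\|\Pi\mathbf K_x\|^2\ge(1-\theta)\,\omega(I_z)$.

Finally, write $\mathcal C=\mathcal C'+\mathcal C''$, where the two terms have kernels $\langle\Pi\mathbf K_x,\Pi\mathbf K_y\rangle$ and $\langle(I-\Pi)\mathbf K_x,(I-\Pi)\mathbf K_y\rangle$. Then

$$\mathrm{ld}\le\mathrm{ld}(\mathcal C')+\operatorname{tr}\mathcal C''\le C\mathcal N_\delta(E)\log(1+W)+\int w\,\big(1-\|\Pi\mathbf K_x\|^2\big)\,dx.$$

Divide by $W$ and use $\log(1+W)\le C\log(1/\delta)$. Q.E.D.

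**Products.** Let $p=kd+1$, and define $\omega$ in this dimension. Start instead from $Z\subset\mathbb R^d$, $E\subset\mathbb R^{d+1}$ and $a:Z\to\mathbb R^d$, all bounded independently of $\delta$. Suppose that

$$\mathcal N_\delta(E)\le C|Z|\delta^{\epsilon'-d-1},\qquad\omega(I_z)\ge\lambda\ \text{ for all }z\in Z.\tag{11}$$

Fix $b>0$. Delete from $E$ each horizontal layer of the grid in which it meets more than $|Z|\delta^{\epsilon'-b-d}$ cubes. The deleted layers have total thickness at most $C\delta^b$, so $\omega(I_z)$ decreases by at most $C\delta^b$.

Now apply Lemma 3 to $Z^k$, the map $(z_1,\dots,z_k)\mapsto(a(z_1),\dots,a(z_k))$, and

$$E^{(k)}=\{(y_1,\dots,y_k,r):(y_i,r)\in E\text{ for all }i\}.$$

Counting layer by layer gives $\mathcal N_\delta(E^{(k)})\le C|Z|^k\delta^{k(\epsilon'-b)-p}$. By Hölder's inequality, the mean of $\omega(\bigcap_iI_{z_i})$ over $Z^k$ is at least the $k$th power of the mean of $\omega(I_z)$ over $Z$. We obtain models in dimension $p$ with

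$$\frac{\mathrm{ld}}W\le1-(1-\theta)(\lambda-C\delta^b)_+^k+C\,\bar t^{\,-1}\delta^{k(\epsilon'-b)-2}\log(1/\delta).\tag{12}$$

**Proof of (ii).** Suppose that a Kakeya set in $\mathbb R^{d+1}$ has lower Minkowski dimension less than $d+1-2/k$. Then, for some $\epsilon'>2/k$, it meets at most $\delta^{\epsilon'-d-1}$ grid cubes along a sequence $\delta\to0$.

Dilate the set by a fixed factor and take the union of finitely many vertical translates. For each $z\in Z=[0,1)^d$, the result contains a segment $\{(a+rz,r):|r|\le1\}$ with $a$ bounded. Let $E$ be its $C\delta$-neighborhood. We may then choose $a(z)$ constant on grid cubes, with $I_z\supset[-1,1]$. Thus (11) holds with $\lambda=\omega[-1,1]$.

Take $\bar t=1$, and choose $b$ with $k(\epsilon'-b)>2$. By (12),

$$\limsup_{\delta\to0}\ \mathrm{ld}/W\le1-(1-\theta)\,\omega[-1,1]^k.$$

The right side tends to zero as $\theta\to0$ and $\rho,M\to\infty$. But these models have $J=1$ and $\mathrm{ld}_{\rm loc}\ge\mathrm{df}_{\rm loc}\ge cW$, by (3). Since $\mathrm{df}\le\mathrm{ld}$, both (a) and (b) fail in dimension $p$.

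**Proof of (i).** Suppose that (c) holds in every dimension but that Kak($d+1$) fails for some $\epsilon>0$. Fix $k\ge6/\epsilon$, and let $\gamma$ be the exponent in (c) for $p=kd+1$. We may assume $\gamma\le1$. Choose $0<\beta\le\epsilon/6$ with $k\beta<\gamma/2$.

For arbitrarily small $\delta$, there are tubes $\mathbb T$ with $\delta$-separated directions and a set $S$ in the unit ball such that

$$|S\cap T|\ge\delta^\beta|T|\ \text{ for all }T\in\mathbb T,\qquad|S|<\delta^{\epsilon+d}\,\#\mathbb T.$$

Keep a fixed fraction of the tubes and apply a rigid motion. We may then assume that the ball is centered at $(0,2)$ and that each axis lies on a line $(a_T+rz_T,r)$ with $|z_T|\le1$. The slopes $z_T$ are $\delta$-separated.

Let $Z$ be the union of the disjoint open balls $B(z_T,\delta/2)$, and put $a=a_T$ on each. Then $|S|\le C\delta^\epsilon|Z|$. For a small constant $c_2$, define

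$$E=\{u:|S\cap B(u,6\delta)|\ge c_2\delta^{\beta+d+1}\}.$$

By bounded overlap, $\mathcal N_\delta(E)\le C|S|\delta^{-\beta-d-1}\le C|Z|\delta^{\epsilon-\beta-d-1}$.

For $z\in B(z_T,\delta/2)$, Fubini's theorem gives

$$\int_1^3\big|S\cap B\big((a_T+rz,r),6\delta\big)\big|\,dr\ge\delta\,|S\cap T|\ge c\,\delta^{\beta+d+1}.$$

The integrand is at most $C\delta^{d+1}$. With $c_2=c/4$, it follows that $|I_z\cap[1,3]|\ge c'\delta^\beta$.

Take $\rho=1$, $M=2$ and $\theta=1/2$. The density of $\omega$ is then bounded below on $[1,3]$, so (11) holds with $\epsilon'=\epsilon-\beta$ and $\lambda=c\delta^\beta$. Put $b=2\beta$ and $\bar t=\delta^{1/2}$. Since $k(\epsilon-3\beta)\ge3$, (12) becomes

$$\mathrm{ld}/W\le1-c\,\delta^{k\beta}+C\delta^{1/2}\log(1/\delta).$$

On the other hand, (c) and (3) give $\mathrm{ld}/W\ge1-C\delta^{\gamma/2}$. Because $k\beta<\gamma/2\le1/2$, the two bounds are incompatible for small $\delta$. Q.E.D.
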